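# Population Recovery under Correlated Noise in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on $k$ unknown binary strings can be learned in polynomial time from samples whose bits are flipped or erased independently. For correlated corruptions, the general tool has been the partial identification method of Wigderson and Yehudayoff, whose complexity was known to lie between $k^{\Omega(\log\log k)}$ and $k^{O(\log k)}$. We close this gap: the complexity is $k^{\Theta(\log k/\log\log k)}$. We then give a different estimator that pays only $k^{O(\log\log k)}$. It reads marginals on $\lfloor\log_2 k\rfloor+1$ coordinates, the fewest possible, so it tolerates any dependence in the noise under which those marginals can be estimated. We apply it to correlated flips, correlated erasures and mixtures of Mallows models. At high noise, the exponent of the sample complexity is optimal up to a constant in all three cases.

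## 1 Introduction

In *population recovery* (Dvir et al., 2012), a learner sees corrupted samples from a distribution on a few unknown strings, and must find the strings and their weights. It is a basic example of a mixture problem without separation. Two components may differ in a single bit, while the noise changes nearly half of all bits.

For independent noise the problem is well understood. Wigderson and Yehudayoff (2012) gave an algorithm whose dependence on the support size $k$ is $k^{O(\log k)}$. Moitra and Saks (2013) obtained polynomial time for erasures. For bit flips, Lovett and Zhang (2015) reached $k^{O(\log\log k)}$, and De, Saks and Tang (2016) reached polynomial time.

These improvements all rely on the noise being a product distribution. They do not cover errors that arrive in bursts, or noise that is independent only on small sets of coordinates. The original algorithm does cover such noise, because it uses only low-order marginals. To our knowledge, its $k^{O(\log k)}$ bound has remained the best one in this generality. We show that this bound is nearly tight for that method and far from tight for the problem.

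### 1.1 Setup and Overview

Let $p$ be a distribution on $\{0,1\}^n$ with at most $k$ strings in its support. Its marginals on $d=\lfloor\log_2k\rfloor+1$ coordinates determine it. These marginals can be estimated under many kinds of noise, so the main question is how accurately they must be known.

The difference of two sparse distributions is a sparse signed function. The question is therefore how small all low-order marginals of a $k$-sparse function $f$ can be. The known guarantee is that one of them has an entry of magnitude at least $k^{-O(\log k)}\|f\|_1$. This is implicit in Wigderson and Yehudayoff (2012). De, O'Donnell and Servedio (2018) state it explicitly, with a proof due to Saks. Lovett and Zhang (2015) prove a better bound for supports inside a small Hamming ball, and use independence of the noise to reduce to that case.

**Partial identification.** The method of Wigderson and Yehudayoff assigns each string a subcube containing it. The weight of the string is the probability of the subcube, minus the recursively estimated weights of the other strings inside. Its error is bounded by counting paths in this recursion. Their lower bound for the method is $k^{\Omega(\log\log k)}$, which leaves open whether better subcubes would give an almost polynomial algorithm.

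**Restricting and marginalizing.** We first find a subcube on which $f$ has a large sum, allowing it to fix about $\sqrt N\log k$ of the $N$ coordinates. This loses only a polynomial in $k$. We then replace $f$ by its marginal on the fixed coordinates. The marginal is still $k$-sparse, so the step can be repeated. After $\log\log k$ rounds only $O(\log^2k)$ coordinates remain, and there the known argument is cheap.

**Main results.** Theorem 3.1 improves the guarantee on marginals from $k^{-O(\log k)}$ to $k^{-O(\log\log k)}$, for arbitrary supports.

Theorem 4.1 turns this into a deterministic polynomial-time algorithm. It recovers $p$ from marginals of accuracy $\epsilon k^{-O(\log\log k)}$, where $\epsilon$ is a lower bound on the nonzero weights. Almost polynomial algorithms for correlated flips and erasures follow (Corollary 4.2). Section 5 applies the same algorithm to rankings.

Theorem 6.1 shows that the complexity of partial identification is $k^{\Theta(\log k/\log\log k)}$, so path counting cannot give our bound. We do not determine whether $k^{O(\log\log k)}$ can be replaced by a polynomial.

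## 2 Notations and Setup

We write $\log$ for the binary logarithm and assume $k\ge2$. A function is *$k$-sparse* if its support has at most $k$ elements. A distribution is *$\epsilon$-heavy* if all its nonzero weights are at least $\epsilon$. Throughout,
$$d=\lfloor\log k\rfloor+1,\qquad \Gamma(k)=k^{5\log\log k+12}.$$

**Subcubes and marginals.** A *subcube of order $j$* is a subset of $\{0,1\}^n$ obtained by fixing $j$ coordinates. For $f:\{0,1\}^n\to\mathbb R$, put $f(C)=\sum_{x\in C}f(x)$. The marginal of $f$ on $I\subseteq[n]$ is
$$f_I(z)=\sum_{x:\,x_I=z}f(x),\qquad z\in\{0,1\}^I.$$
If $f$ is $k$-sparse, then so is $f_I$. Every subcube sum of $f_I$ is a subcube sum of $f$ of the same order. Sparse functions are given to algorithms as lists of their nonzero values.

**Definition 2.1.** An *$\eta$-accurate oracle* for $p$ takes a subcube $C$ of order at most $d$ and returns $p(C)$ with additive error at most $\eta$. The errors may be adversarial.

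Larger alphabets can be handled by encoding each symbol with indicator bits.

## 3 Well-Conditioned Marginals

We show that a sparse function cannot nearly cancel on every low-order subcube. We then use this to build a stable linear estimator.

**Theorem 3.1.** *For every $n$ and every $k$-sparse $f:\{0,1\}^n\to\mathbb R$, there is a subcube $C$ of order at most $\log k$ with*
$$|f(C)|\ge\|f\|_1/\Gamma(k).$$
*For rational $f$, such a subcube can be found in deterministic polynomial time.*

The proof uses two restriction procedures. Part (a) below is a version of the argument of Saks, as presented by De, O'Donnell and Servedio (2018). Part (b) fixes more coordinates, and its loss does not depend on the dimension.

**Lemma 3.2.** *Let $f\neq0$ be $k$-sparse on $\{0,1\}^N$, with $N\ge1$. In polynomial time one can find:*

*(a) a subcube $C$ of order at most $\log k$ with $|f(C)|\ge\frac12(4N)^{-\log k}\|f\|_1$;*

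*(b) if $N\ge16$, a subcube $C$ of order at most $\sqrt N\log k$ with $|f(C)|\ge\|f\|_1/(2k^3)$.*

*Proof.* Both procedures start from the whole cube and fix one coordinate at a time. For the current subcube $C$, let
$$V=C\cap\operatorname{supp}f,\qquad s=|V|,\qquad m=\sum_{x\in V}|f(x)|.$$
We call $m$ the mass of $V$. Let $c_i$ be a most frequent value of coordinate $i$ in $V$, counting strings without weights. Let $s_i$ and $m_i$ be the size and mass of $\{x\in V:x_i\ne c_i\}$. Then $s_i\le s/2$.

Both procedures will stop at a subcube where $m_i<m/(4N)$ for all $i$. At that point the strings of $V$ other than $c=(c_1,\dots,c_N)$ have total mass less than $m/4$. Hence $c\in V$ and $|f(c)|>3m/4$, which gives
$$|f(C)|\ge m/2.\tag{1}$$

(a) While some $i$ has $m_i\ge m/(4N)$, fix $x_i=1-c_i$. Each step keeps $V$ nonempty, at least halves $s$, and divides $m$ by at most $4N$. So there are at most $\log k$ steps, and (1) gives the claim.

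(b) Put $\theta=N^{-1/2}\le1/4$. Repeatedly use the first of the following rules that applies, and stop when neither does.

1. If some $i$ has $s_i\ge\theta s$, split $V$ by coordinate $i$. Keep the side on which $|f|$ has the larger average.
2. If some $i$ has $m_i\ge m/(4N)$, fix $x_i=1-c_i$.

Let $s'$ and $m'$ be the values after a step. Under rule 1, both sides are nonempty and have size at most $(1-\theta)s$. The chosen side has average at least $m/s$, so
$$m'/m\ge s'/s\ge(s'/s)^3.$$
Rule 2 is used only when rule 1 does not apply, so it gives $s'<\theta s$. Since $N\ge16$,
$$m'/m\ge\frac1{4N}\ge\theta^3\ge(s'/s)^3.$$

Thus $m/s^3$ never decreases, and the final mass is at least $\|f\|_1/k^3$. Every step keeps $s\ge1$ and multiplies it by at most $1-\theta$. There are therefore at most $\theta^{-1}\ln k\le\sqrt N\log k$ steps. Now apply (1). ∎

*Proof of Theorem 3.1.* Assume $f\ne0$. Choose a set $I_0$ of at most $k-1$ coordinates that separates the support. This can be done greedily, since a coordinate separating two previously unseparated strings increases the number of distinct projections. Then $\|f_{I_0}\|_1=\|f\|_1$.

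While $|I_t|>16\log^2k$, apply Lemma 3.2(b) to $f_{I_t}$. Let $I_{t+1}\subseteq I_t$ be the set of coordinates fixed by the resulting subcube. The sum over that subcube is a single entry of $f_{I_{t+1}}$. Hence
$$\|f_{I_{t+1}}\|_1\ge\frac{\|f_{I_t}\|_1}{2k^3}.$$
The next round uses the whole marginal $f_{I_{t+1}}$, so no earlier restriction is retained.

Let $a_t=|I_t|/\log^2k$. Then $a_0\le k$ and $a_{t+1}\le\sqrt{a_t}$, so the loop ends within $\lceil\log\log k\rceil$ rounds. Let $I$ be the final set. If $I$ is empty, take $C$ to be the whole cube. Otherwise apply Lemma 3.2(a) to $f_I$, with $N\le16\log^2k$. In both cases $C$ has order at most $\log k$, and
$$\frac{\|f\|_1}{|f(C)|}\le(2k^3)^{\log\log k+1}\cdot2\,(64\log^2k)^{\log k}=4\log k\cdot k^{5\log\log k+9}\le\Gamma(k).\qquad∎$$

The subcube in Theorem 3.1 depends on $f$. An estimator needs one short list of subcubes that works for all functions on a given support. We find it with the determinant exchange argument that Awerbuch and Kleinberg (2008) use for barycentric spanners.

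**Proposition 3.3.** *Let $X\subseteq\{0,1\}^n$ have size $r\le k$. In deterministic time $\mathrm{poly}(n,k)$ one can find subcubes $C_1,\dots,C_r$ of order at most $\log k$ with the following property. The matrix $A_{j,x}=\mathbf 1[x\in C_j]$ is invertible, and every column of $A^{-1}$ has $\ell_1$ norm at most $2\Gamma(k)$.*

*Proof.* Start with no rows. While there are fewer than $r$ rows, take a nonzero $f\in\mathbb Q^X$ orthogonal to all of them. Theorem 3.1 gives a subcube with $f(C)\ne0$. Its indicator is independent of the existing rows, so we add it. This produces an invertible matrix $A$.

Suppose that a column $f=A^{-1}e_j$ has $\|f\|_1>2\Gamma(k)$. Theorem 3.1 gives a subcube $C$ with $|f(C)|>2$. Replacing $C_j$ by $C$ multiplies $\det A$ by $f(C)$.

An invertible $0/1$ matrix satisfies $1\le|\det A|\le r!$, so there are at most $r\log r$ replacements. By Cramer's rule, all numbers involved have polynomial bit length. ∎

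## 4 Recovery Guarantees under Correlated Noise

We find the support one coordinate at a time, following Dvir et al. (2012). At each step we apply a bounded linear inverse and discard the small entries. Bounded inverses for known mixture components were used by Kleinberg and Sandler (2008), and were combined with thresholding by Arora et al. (2016).

> **Algorithm 1: Recovery from marginals**
>
> **Input:** $n$, $k$, $\epsilon$, and an oracle for $p$.
>
> Let $L_0$ contain only the empty string. For $j=1,\dots,n$:
> 1. Let $X_j=L_{j-1}\times\{0,1\}$.
> 2. Apply Proposition 3.3 to $X_j$ with sparsity bound $2k$. This gives subcubes on the first $j$ coordinates and a matrix $A$.
> 3. Query these subcubes, and let $y$ be the vector of answers.
> 4. Set $\hat p=A^{-1}y$ and $L_j=\{x\in X_j:\hat p(x)\ge\epsilon/2\}$.
>
> **Output:** $L_n$ and the restriction of $\hat p$ to it.

**Theorem 4.1.** *Let $p$ be $k$-sparse and $\epsilon$-heavy, and let*
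$$\eta=\frac{\epsilon}{16k\,\Gamma(2k)}.$$
*Given an $\eta$-accurate oracle, Algorithm 1 returns the exact support of $p$, and its weights with $\ell_1$ error at most $\epsilon/4$. It makes at most $2kn$ queries and runs in time $\mathrm{poly}(n,k,\log(1/\epsilon))$. As long as the answers are accurate, the sequence of queries does not depend on their errors.*

*Proof.* Suppose $L_{j-1}=\operatorname{supp}p_{[j-1]}$. Then $X_j$ contains $\operatorname{supp}p_{[j]}$ and has at most $2k$ elements. The queried subcubes have order at most $\lfloor\log 2k\rfloor=d$.

The answers satisfy $y=Ap_{[j]}+e$ with $\|e\|_1\le2k\eta$. Therefore
$$\|\hat p-p_{[j]}\|_1=\|A^{-1}e\|_1\le2\Gamma(2k)\cdot2k\eta=\epsilon/4.$$
Every entry of $p_{[j]}$ is either zero or at least $\epsilon$, so $L_j=\operatorname{supp}p_{[j]}$. Correctness follows by induction. The queries at step $j$ are a deterministic function of $L_{j-1}$, which proves the last claim. ∎

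It remains to simulate the oracle from samples. Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. In both models below, the samples are i.i.d. and the corruption is independent of the string $x\sim p$. Its coordinates may depend on each other arbitrarily.

**Corollary 4.2.** *Let $p$ be $k$-sparse and $\epsilon$-heavy. The output guarantee of Theorem 4.1 can be achieved with probability $1-\delta$ in each of the following models.*

*(a) Correlated flips. A sample is $x\oplus z$. The numbers $\nu_S=\mathbb E\chi_S(z)$ for $|S|\le d$ are available and satisfy $|\nu_S|\ge\lambda$. The number of samples is*
$$\lambda^{-2}\epsilon^{-2}k^{O(\log\log k)}\log(n/\delta).$$

*(b) Correlated erasures. A sample is $(R,x_R)$. The law of $R\subseteq[n]$ is unknown, and $\Pr[I\subseteq R]\ge\lambda$ whenever $|I|\le d$. The number of samples is*
$$\lambda^{-1}\epsilon^{-2}k^{O(\log\log k)}\log(n/\delta).$$

*In both cases the running time is polynomial in $n$ and the number of samples.*

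*Proof.* Consider a query $C=\{x:x_I=a\}$. In case (a), for a sample $y$ define
$$g(y)=2^{-|I|}\sum_{S\subseteq I}\frac{\chi_S(a)\chi_S(y)}{\nu_S}.$$
Then $\mathbb E[g(y)\mid x]=\mathbf 1[x\in C]$ and $|g|\le1/\lambda$. By Hoeffding's inequality, averaging $O(\lambda^{-2}\eta^{-2}\log(kn/\delta))$ samples gives error at most $\eta$, except with probability $\delta/(2kn)$.

In case (b), draw $T=O(\lambda^{-1}\eta^{-2}\log(kn/\delta))$ samples and average over those that reveal $I$. A Chernoff bound shows that at least $\lambda T/2$ of them do so, except with probability $\delta/(4kn)$. Conditioned on the revealed sets, the underlying strings are i.i.d. from $p$. Hoeffding's inequality then gives the same guarantee as in (a).

Finally, take a union bound over the fixed sequence of at most $2kn$ queries from Theorem 4.1. The same samples can be used for all of them. ∎

**Examples.** Part (a) applies with $\lambda=\mu^d$ to each of the following.

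- Flips of rate $(1-\mu)/2$ that are only $d$-wise independent. The rest of their joint law need not be known.
- Flips that are independent given a hidden process of known law, with conditional rates at most $(1-\mu)/2$. This covers burst noise and a reliability that varies between samples. Here $\nu_S$ is an average of products of $|S|$ numbers, each at least $\mu$.

In both examples the time is $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))\cdot k^{O(\log\log k+\log(1/\mu))}$.

**Remark.** Heaviness is needed only to find the support efficiently. By Theorem 3.1, any $k$-sparse distribution that agrees with $p$ to within $2\eta$ on all subcubes of order at most $d$ is within $\epsilon$ of $p$ in $\ell_1$. There are at most $(2n+1)^d$ such subcubes. So the sample bounds above also hold for $\ell_1$ estimation with arbitrary weights, if exhaustive search is allowed.

## 5 Mixtures of Mallows Models

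A ranking of $n$ items is described by $\binom n2$ comparison bits, and transitivity forces errors in these bits to be correlated. The Mallows model with center $\pi$ and parameter $q\in(0,1)$ generates a ranking $\sigma$ with probability
$$M(\sigma,\pi)=q^{d_{\rm KT}(\sigma,\pi)}/Z.$$
Here $d_{\rm KT}$ counts the comparisons on which two rankings disagree. Put $\beta=1-q$.

Liu and Moitra (2018) and Mao and Wu (2022) learn mixtures of these models with $k$ treated as a constant. The former also allow different parameters for different components. De, O'Donnell and Servedio (2018) obtain time $n^{O(\log k)}$ for several other ranking models and leave this one for future work. Algorithm 1 gives a bound that is uniform in $k$ and $q$.

**Theorem 5.1.** *Consider a mixture of at most $k$ Mallows models with a known common parameter $q$ and weights at least $\epsilon$. With probability $1-\delta$, its centers can be recovered exactly, and its weights to $\ell_1$ error $\epsilon/4$, from*
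$$\left(\frac{2\log k}{\beta}\right)^{O(\log k)}\epsilon^{-O(1)}\log(n/\delta)$$
*samples. The running time is polynomial in $n$ and the number of samples.*

The oracle rests on the next lemma, which bounds the cost of imposing one comparison on the center. Positive semidefiniteness of $M$ is known (Jiao and Vert, 2015).

**Lemma 5.2.** *The matrix $M$ is positive semidefinite. If $c$ is the indicator that one given item precedes another, then every function $h$ on rankings satisfies*
$$\langle ch,M(ch)\rangle\le\beta^{-1}\langle h,Mh\rangle.$$

Both proofs are in Appendix A.

## 6 Lower Bounds

We first determine the power of partial identification. A *PID system* for $V\subseteq\{0,1\}^n$ assigns a subcube $C_v\ni v$ to each $v\in V$. Its graph has an edge $v\to u$ for each $u\in V\cap C_v$ other than $v$, and must be acyclic.

The *width* of the system is the largest order of any $C_v$. Its *cost* is the largest value of
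$$\operatorname{cost}(v)=1+\sum_{v\to u}\operatorname{cost}(u).$$
The cost bounds the error amplification in the recursion $p(v)=p(C_v)-\sum_{v\to u}p(u)$. At constant noise, estimating $p(C_v)$ contributes a factor exponential in the width. The guarantee of the method is thus governed by
$$\mathrm{PID}(k)=\max_{n,\ |V|\le k}\ \min_{\text{PID systems for }V}\ 2^{\text{width}}\cdot\text{cost}.$$

**Theorem 6.1.** $\mathrm{PID}(k)=k^{\Theta(\log k/\log\log k)}$.

The hard instance alternates between two kinds of layers. In one, a string has about $\sqrt k$ neighbors that a narrow subcube cannot exclude. In the other, polylogarithmically many strings cover all these neighbors, which keeps the population small. The covers form a cover-free family (Kautz and Singleton, 1964), and we include the standard random construction.

**Lemma 6.2.** *Let $k$ be large, $N=\lfloor\sqrt k\rfloor$ and $w=\lceil\log^2k\rceil$. There is a family $\mathcal B$ of at most $r=\lceil2e(w+1)^2\ln N\rceil$ subsets of $[N]$, each of size at least two, with the following property. For every $i\in[N]$ and every $J\subseteq[N]\setminus\{i\}$ with $|J|\le w$, some $B\in\mathcal B$ contains $i$ and is disjoint from $J$.*

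*Proof.* Draw $r$ sets, including each element independently with probability $1/(w+1)$. It suffices to consider $|J|=w$. One set serves a given pair $(i,J)$ with probability at least $1/(e(w+1))$. So some pair is unserved with probability at most
$$N^{w+1}e^{-r/(e(w+1))}\le N^{-(w+1)}.$$
Some set has size below two with probability at most $r(N+1)e^{-(N-1)/(w+1)}=o(1)$. ∎

*Proof of Theorem 6.1.* For the lower bound, take $N,w,r,\mathcal B$ from Lemma 6.2 and identify sets with their indicator strings. Let $t=\lfloor\log k/(3\log r)\rfloor$. Since $r=O(\log^5k)$, we have $t=\Omega(\log k/\log\log k)$.

Strings consist of $t$ blocks of length $N$. The population $V$ contains all *hubs*
$$(B_1,\dots,B_j,0,\dots,0),\qquad 0\le j\le t,$$
and all *spokes*
$$(B_1,\dots,B_j,e_i,0,\dots,0),\qquad 0\le j<t,\quad i\in[N],$$
where $B_1,\dots,B_j\in\mathcal B$. We call $j$ the level. For large $k$,
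$$|V|\le(t+1)(N+1)r^t\le k.$$

A system of width greater than $w$ has $2^{\text{width}}\ge k^{\log k}$, so consider one of width at most $w$.

- The subcube of a hub at level $j<t$ fixes at most $w$ coordinates of block $j+1$. It therefore contains at least $N-w$ spokes of level $j$.
- For a spoke at level $j$ with index $i$, let $J$ be the coordinates other than $i$ that its subcube fixes in block $j+1$. Choose $B$ by Lemma 6.2. The subcube contains the hub $(B_1,\dots,B_j,B,0,\dots,0)$ of level $j+1$.

By downward induction, every hub at level $j$ has cost at least $(N-w)^{t-j}$. In particular, the zero string has cost at least
$$(N-w)^t=k^{\Omega(\log k/\log\log k)}.$$

For the upper bound, let $V$ be any set of at most $k$ strings, with $k\ge16$. Put $\theta=(\log k)^{-1/2}\le1/2$. Call a subcube *admissible* if it meets $V$ and can be reached from the whole cube by fixing coordinates one at a time, with each step retaining at most a $1-\theta$ fraction of the current strings of $V$. An admissible subcube has order at most $\theta^{-1}\ln k\le\log^{3/2}k$.

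Let $C_v$ be an admissible subcube that contains $v$ and as few strings of $V$ as possible. Call this number $s(v)$. Suppose $v\to u$, and choose $i$ with $u_i\ne v_i$. By minimality, fixing $x_i=v_i$ in $C_v$ retains more than a $1-\theta$ fraction of its strings. Fixing $x_i=u_i$ therefore retains less than a $\theta$ fraction, and is an admissible step. Thus $s(u)<\theta s(v)$.

It follows that the graph is acyclic and that its paths have at most $D=2\log k/\log\log k$ edges. Out-degrees are at most $k-1$, so the cost is at most $k^D$. Together with the width bound, this proves the theorem. ∎

We next check the dependence on the noise level. The argument uses the usual parity construction, whose ranking version appears in Mao and Wu (2022).

**Proposition 6.3.** *For $n\ge d$, subcubes of order less than $d$ do not determine a $k$-sparse, $(1/k)$-heavy distribution. Recovering its support with probability $2/3$ requires $\Omega(\lambda^{-2})$ samples in the worst case of Corollary 4.2(a), and $\Omega(\lambda^{-1})$ in that of Corollary 4.2(b). For Mallows mixtures on $n\ge2d$ items, it requires $\Omega(\beta^{-2d})$ samples.*

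*Proof.* Let $p_0$ and $p_1$ be uniform on the even and odd strings of the first $d$ coordinates, with all other coordinates zero. Their supports are disjoint and have size $2^{d-1}\le k$. Their marginals agree unless all of the first $d$ coordinates are included. This proves the first claim. It also proves the erasure bound, by revealing each coordinate independently with probability $\lambda^{1/d}$.

Under independent flips of rate $(1-\mu)/2$, with $\mu^d=\lambda$, the two sample laws satisfy
$$|P_0-P_1|=\mu^d(P_0+P_1)$$
pointwise. Their Hellinger affinity is $\sqrt{1-\mu^{2d}}$, so distinguishing them takes $\Omega(\mu^{-2d})$ samples.

For rankings, let the $d$ bits specify the orders within $d$ disjoint adjacent pairs of a fixed ranking. The likelihood factors over these pairs. The same identity then holds with $\mu=(1-q)/(1+q)\le\beta$. ∎

Take $\epsilon=1/k$ and $\lambda=\mu^d$, and set aside the factor $\log n$. The upper and lower bounds then agree up to a constant in the exponent whenever $\mu\le1/\log k$. For rankings they agree whenever $\beta\le1/\log k$.

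## 7 Conclusion

Marginals of the smallest possible order determine a $k$-sparse distribution with error amplification $k^{O(\log\log k)}$, and a suitable linear inverse can be computed in polynomial time. This gives almost polynomial recovery without independence of the noise. Partial identification has complexity $k^{\Theta(\log k/\log\log k)}$ and cannot match it.

Whether $\Gamma(k)$ can be made polynomial remains open. Such a bound would also have a combinatorial consequence. Given a lattice with $k$ elements, encode each element $x$ by the bits $\mathbf 1[y\le x]$. Let $f(x)$ be the Möbius function of the interval from $x$ to the top element. The sum of $f$ over any conjunction of positive literals is $0$ or $1$. Its sum over a subcube of order at most $\log k$ therefore has magnitude at most $k$.

Theorem 3.1 thus bounds the Möbius function of every $k$-element lattice by $k\Gamma(k)=k^{O(\log\log k)}$. A polynomial version of the theorem would give a polynomial bound for lattices, which to our knowledge is not known.

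## A Proofs for Section 5

*Proof of Lemma 5.2.* For a pair of items $e$, let $E_e(\sigma,\pi)$ indicate that $\sigma$ and $\pi$ agree on $e$. Let $J$ be the all-ones matrix. Both matrices are positive semidefinite. The matrix $ZM$ is the entrywise product of the matrices $qJ+\beta E_e$, so $M\succeq0$ by the Schur product theorem.

Now let $e$ be the pair defining $c$, and let $M'\succeq0$ be obtained from $M$ by omitting the factor for $e$. Writing $\circ$ for the entrywise product,
$$M=qM'+\beta M'\circ E_e\succeq\beta M'\circ E_e=\beta M\circ E_e.$$
The claim follows because
$$\langle h,(M\circ E_e)h\rangle=\langle ch,M(ch)\rangle+\langle(1-c)h,M((1-c)h)\rangle\ge\langle ch,M(ch)\rangle.\qquad∎$$

View rankings as maps from items to positions. A Mallows sample is then $\tau\pi$, where $\tau$ is a Mallows permutation centered at the identity. We use the displacement bound of Bhatnagar and Peled (2015): for every position $a$ and integer $w\ge1$,
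$$\Pr[\,|\tau(a)-a|\ge w\,]\le2q^w.\tag{2}$$

Fix a conjunction $C$ of at most $d$ comparisons, and identify it with its indicator. It involves a set $I$ of at most $2d$ items. Let $\Omega$ be the set of injections $I\to[n]$, with the $\ell_\infty$ distance. Define $K(u,v)=\Pr[\tau u=v]$ on $\Omega$. This matrix is stochastic, and it is symmetric because $\tau$ and $\tau^{-1}$ have the same law.

For $h:\Omega\to\mathbb R$, the lift $\tilde h(\pi)=h(\pi|_I)$ satisfies $\langle\tilde h,M\tilde h\rangle=(n-|I|)!\,\langle h,Kh\rangle$. Applying Lemma 5.2 once per comparison gives
$$K\succeq0,\qquad\langle Ch,K(Ch)\rangle\le\beta^{-d}\langle h,Kh\rangle.\tag{3}$$

**Lemma A.1.** *Let $h$ be supported on $U\subseteq\Omega$, let $w\ge1$ be an integer, and put $b=(2w+1)^{2d}$. Then*
$$|\langle C,h\rangle|\le4dq^w\|h\|_1+\Big(b\,|U|\,\beta^{-d}\,\|h\|_1\max_{u\in U}|(Kh)(u)|\Big)^{1/2}.$$

*Proof.* Let $W$ be the set of points within distance $w$ of $U$, so that $|W|\le b|U|$. By (2), $1-4dq^w\le K\mathbf 1_W\le1$ on $U$. Hence $\langle C,h\rangle$ differs from $\langle K\mathbf 1_W,Ch\rangle$ by at most $4dq^w\|h\|_1$. By Cauchy–Schwarz for the form $K$, and by (3),
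$$\langle K\mathbf 1_W,Ch\rangle^2\le\langle\mathbf 1_W,K\mathbf 1_W\rangle\,\langle Ch,K(Ch)\rangle\le|W|\,\beta^{-d}\langle h,Kh\rangle.$$
Finally, $\langle h,Kh\rangle\le\|h\|_1\max_U|Kh|$. ∎

*Proof of Theorem 5.1.* Run Algorithm 1 on the comparison bits, with $\eta$ as in Theorem 4.1. To answer a query $C$, set
$$w=\Big\lceil\beta^{-1}\ln\frac{16d}\eta\Big\rceil,\qquad b=(2w+1)^{2d},\qquad\xi=\frac{\epsilon\beta^d\eta^2}{64b^2}.$$
Then $4dq^w\le\eta/4$.

Let $p'$ be the law of $\pi|_I$ for a random center $\pi$. The restriction of a sample to $I$ has law $Kp'$. With $O(\xi^{-2}d\log(kn/\delta))$ samples, its empirical law $y$ satisfies $\|y-Kp'\|_\infty\le\xi$, except with probability $\delta/(2kn^2)$.

Let $U$ consist of the points whose radius-$w$ ball has empirical mass at least $\epsilon/2$. Each point lies in at most $b$ balls, so $|U|\le2b/\epsilon$. The set $U$ can be listed by searching the balls around the samples. By (2), the ball around any point of $\operatorname{supp}p'$ has true mass at least $3\epsilon/4$. Since $b\xi\le\epsilon/4$, we have $\operatorname{supp}p'\subseteq U$.

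Mallows permutations can be sampled in polynomial time. By simulation, compute a matrix $\widehat K$ that is entrywise within $\xi$ of $K$ on $U\times U$, again with failure probability at most $\delta/(2kn^2)$. Use linear programming to find a distribution $g$ on $U$ with
$$\max_U|\widehat Kg-y|\le2\xi.$$
This program is feasible because $p'$ satisfies it. Answer the query with $\langle C,g\rangle$.

The difference $h=g-p'$ satisfies $\|h\|_1\le2$ and $\max_U|Kh|\le4\xi$. By Lemma A.1, the error of the answer is at most
$$\frac\eta2+\Big(\frac{16b^2\xi}{\epsilon\beta^d}\Big)^{1/2}=\eta.$$
A union bound over the fixed sequence of at most $kn^2$ queries proves correctness.

It remains to bound $1/\xi$. We have $w=O(\beta^{-1}(\log^2k+\ln(1/\epsilon)))$ and $(\ln(1/\epsilon))^{2d}\le(2d)!/\epsilon$. Therefore $b\le(2\log k/\beta)^{O(\log k)}/\epsilon$, and
$$1/\xi\le(2\log k/\beta)^{O(\log k)}\epsilon^{-O(1)}.$$
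This gives the stated sample complexity and running time. ∎
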